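\documentclass[letterpaper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{\sf Var}
\DeclareMathOperator{\cov}{\sf Cov}
\DeclareMathOperator{\mmse}{\sf mmse}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Information Density of Gaussian Projections of Bounded Signals: Fluctuations and Critical Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

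\begin{document}
\maketitle

\begin{abstract}
This paper studies the information density between a bounded random vector and $m$ of its Gaussian projections, observed in Gaussian noise. The first result is a pair of inequalities that compare its distribution with that of a random potential built from the white noise channel. They hold for every distribution on a ball of given radius, in every dimension, with an error $O(m^{1/3}\log^5 m)$ that is below the central limit scale. The second result is the limit law for signals with $n$ bounded i.i.d.\ entries and $m$ proportional to $n$. If the replica-symmetric potential has one global minimizer, the limit is Gaussian and its variance is that of the decoupled scalar channel. If there are several, the limit is the minimum of correlated Gaussian variables with an explicit covariance. For these signals it follows that each jump of the minimum mean-square error is spread over order $\sqrt n$ measurements, with an explicit profile.
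\end{abstract}

\section{Introduction}

Mutual information is the mean of a random variable, the information density. The mean determines first-order limits in communication and estimation. Behavior at finite size depends on the fluctuations around it, a well-known example being the role of channel dispersion in coding \cite{ppv}.

When the output density is a complicated mixture, even the mean is hard to compute. Reeves \cite{reeves:two} showed that it can be bounded using two moments of the variance of the conditional density, and that these moments are expectations of a kernel at two copies of the input. The motivating application was a conditional central limit theorem for Gaussian projections \cite{reeves:cclt}, which describes the effect of one additional measurement in random linear estimation.

For random linear estimation with i.i.d.\ signals, the limits of the mutual information and the minimum mean-square error (MMSE) were predicted by the replica method \cite{tanaka,guo-verdu}. An upper bound and concentration estimates for binary signals were given in \cite{korada}, and the formulas were proved in \cite{reeves-pfister,bmdk,bkmmz}. The limiting MMSE can jump as the number of measurements increases. This happens, for example, for binary signals at low noise, and it takes an all-or-nothing form for very sparse signals \cite{rxz}. The replica formula gives the location of a jump, but not its width or shape.

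Fluctuations have been determined in several related models. These include linear channels with Gaussian inputs \cite{hoydis}, spin glasses \cite{guerra,cdp}, spiked matrices below the detection threshold \cite{ekj}, and iterative decoding on the erasure channel \cite{amru}. We are not aware of an earlier limit law for the information density of random linear estimation with a general non-Gaussian prior.

\subsection{Overview of results}

Let $X$ be a random vector in $\reals^n$ with $\|X\|\le b$, and let
\[
Y=AX+W,\qquad \imath_m=\log\frac{f(Y\mid X,A)}{f(Y\mid A)},
\]
where the $m\times n$ matrix $A$ and the vector $W$ have independent standard Gaussian entries and are independent of $X$. Other noise levels are obtained by scaling $X$. The mean of $\imath_m$ is $I(X;Y\mid A)$.

We compare this model with the white noise channel $Z_\lambda=\lambda X+B_\lambda$, where $B$ is an independent standard Brownian motion in $\reals^n$. The information density of that channel is the process
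\begin{equation}\label{eq:j}
\jmath(\lambda)=-\log\int\exp\Big(\ip{x-X}{B_\lambda}-\frac\lambda2\|x-X\|^2\Big)\,P_X(\dd x).
\end{equation}
Define the \emph{random potential}
\[
V(s)=\jmath(ms)+m\,\psi(s),\qquad \psi(s)=\tfrac12(s-1-\log s).
\]
For i.i.d.\ signals, the replica formula approximates $\E\imath_m$ by $\min_s\E V(s)$ up to $o(m)$. Our main inequality (Theorem~\ref{thm:main}) concerns the whole distribution. For every nondecreasing $1$-Lipschitz function $g$,
\[
\E g\Big(\inf_{s>0}V(s)\Big)-\delta_m\;\le\;\E g(\imath_m)\;\le\;\E g(V(S))+\delta_m,
\qquad \delta_m=C\,m^{1/3}\log^5m,
\]
where $S$ is uniform on any interval of length $m^{-1/3}$ that starts in $[1/(1+4b^2),1]$. This inequality and its proof have the following features.
\begin{itemize}
\item \textit{Generality:} The constant $C$ depends only on $b$. The dimension is arbitrary and the entries of $X$ may be dependent.
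\item \textit{Fluctuations:} For bounded i.i.d.\ entries and $m$ proportional to $n$, we obtain the limit law of $\imath_m$ at every noise level and measurement rate (Theorem~\ref{thm:limit}). When the replica-symmetric potential has a unique global minimizer, the limit is the same as for $n$ independent scalar channels.
\item \textit{Phase transitions:} In the same setting, several global minimizers lead to a minimum of Gaussian variables. Their covariance differs from the one given by the scalar channels by an explicit term. With two minimizers, the MMSE passes between its two values along a Gaussian distribution function on the scale of $\sqrt n$ measurements (Theorem~\ref{thm:mmse}).
\end{itemize}

The proof replaces the measurements by white noise channels one at a time, for all signal-to-noise ratios $s$ at once. Such a replacement changes the mean by a quantity that is quadratic in the slope of the random potential, and so it costs little near the minimum. For this reason the estimation error does not have to concentrate around a deterministic value. Adding one measurement at a time follows \cite{reeves-pfister}, and interpolation toward a white noise channel follows \cite{korada,bkmmz}. We also use the smoothed minimum and Lindeberg argument of \cite{chatterjee}, the sign condition in Slepian's inequality \cite{slepian}, and interpolation of characteristic functions as in \cite{guerra}.

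Section~\ref{sec:density} gives the inequalities for a single observation, Section~\ref{sec:comparison} proves the comparison bounds, and Section~\ref{sec:limits} derives the limit laws. Properties of the white noise channel are collected in the appendices.

\section{Information Density Inequalities}\label{sec:density}

\subsection{Bounds in terms of a kernel}

Let $Q$ be a probability measure and let $\{\Lambda_u\}$ be a measurable family of probability densities with respect to $Q$. Suppose that $U\sim\mu$ and that, given $U=u$, the observation $O$ has density $\Lambda_u$. With $\Lambda=\int\Lambda_u\,\mu(\dd u)$, the information density is $\log\Lambda_U(O)-\log\Lambda(O)$. Only the second term is difficult. Following the idea of \cite[Sec.~IV]{reeves:two}, we control it with the kernel
\[
K(u,u')=\int\Lambda_u\Lambda_{u'}\,\dd Q.
\]
Given a measurable set $E$ such that $K$ is bounded on $E\times E$, let
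\[
\kappa=\mu(E^c)+\int_E\bigg|\int_E\big(K(u,u')-1\big)\,\mu(\dd u')\bigg|\,\mu(\dd u).
\]
The first bound below holds conditionally on the input. This is what allows us to study more than the mean.

\begin{prop}\label{prop:kernel}
We have
\[
\E\Big[\one_E(U)\,\big|\E[\log\Lambda(O)\mid U]\big|\Big]\le3\kappa,
\qquad
\E\min\{\log^2\Lambda(O),1\}\le44\kappa.
\]
\end{prop}
\begin{proof}
Write $\Lambda=\Lambda^0+\Lambda^1$, where $\Lambda^0=\int_E\Lambda_u\,\mu(\dd u)$. Then $\int\Lambda^1\dd Q=\mu(E^c)\le\kappa$ and
\[
\int(\Lambda^0-1)^2\dd Q=\iint_{E\times E}(K-1)\,\dd\mu\,\dd\mu+\mu(E^c)^2\le\kappa.
\]
The first expectation in the statement satisfies
\begin{align*}
\int_E\bigg|\int\Lambda_u\log\Lambda\,\dd Q\bigg|\mu(\dd u)
&\le\int_E\bigg|\int\Lambda_u(\Lambda^0-1)\,\dd Q\bigg|\mu(\dd u)+\int\Lambda^0\,|\log\Lambda-\Lambda^0+1|\,\dd Q\\
&\overset{(a)}{\le}\kappa+\int\Lambda^0(\Lambda^0-1-\log\Lambda^0)\,\dd Q+\int\Lambda^0\log\Big(1+\frac{\Lambda^1}{\Lambda^0}\Big)\dd Q
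\overset{(b)}{\le}3\kappa.
\end{align*}
Here (a) uses $\int\Lambda_u(\Lambda^0-1)\dd Q=\int_E(K(u,\cdot)-1)\dd\mu-\mu(E^c)$, and (b) uses $x(x-1-\log x)\le(x-1)^2$ and $\log(1+x)\le x$.

Next, checking the ranges $x\le1$, $1\le x\le e$ and $x\ge e$ shows that $x\min\{\log^2x,1\}\le11(\sqrt x-1)^2$. The second bound follows because $O$ has density $\Lambda$ and $(\sqrt\Lambda-1)^2\le2(\Lambda^0-1)^2+2\Lambda^1$.
\end{proof}

\subsection{Examples with a Gaussian projection and with white noise}

Let $\cF$ be a $\sigma$-field, and let $U$ be a random vector with $\E[U\mid\cF]=0$ and $\|U\|\le2b$. Set $D=\|U\|^2$ and $\Xi=\E[UU^T\mid\cF]$. Let $a\sim\normal(0,I_n)$, $W\sim\normal(0,1)$ and a standard Brownian motion $B'$ be independent of each other and of $(\cF,U)$.

We consider two observations. The first is $(a,y)$ with $y=\ip aU+W$, and the second is $sU+B'_s$ with $0<s\le2$. Their information densities with $U$, conditionally on $\cF$, are denoted by $\Delta$ and $\Delta'$. Define the remainders $\cR$ and $\cR'$ by
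\begin{align}
\Delta&=\frac12\log(1+D)+\frac12\Big(\frac{y^2}{1+D}-W^2\Big)+\cR,\label{eq:row}\\
\Delta'&=\frac s2D+\ip U{B'_s}+\cR'.\label{eq:white}
\end{align}

\begin{prop}\label{prop:step}
Suppose that $\eps>0$ and $\E\|\Xi\|_F^2+\E\var(D\mid\cF)\le\eps$. Then
\[
\E\big|\E[\cR\mid\cF,U]\big|+\E\cR^2\le C\eps\log^2(2+1/\eps),
\qquad \mathbb{P}[|\cR|>x]\le Ce^{-x/C}\quad(x\ge0),
\]
where $C$ depends only on $b$. The same bounds hold for $\cR'$.
\end{prop}
\begin{proof}
We apply Proposition~\ref{prop:kernel} to the conditional law $\mu$ of $U$ given $\cF$. Let $T=\tr\Xi$ and $v=1+T$, and let $\phi_v$ be the density of $\normal(0,v)$.

For the first observation, take $Q=\normal(0,I_n)\times\normal(0,v)$, so that $\Lambda_u(a,y)=\phi_1(y-\ip au)/\phi_v(y)$. Then
\begin{equation}\label{eq:rem}
\cR=-\log\Lambda+\bigg[\frac12\log\frac v{1+D}+\frac{y^2}2\Big(\frac1v-\frac1{1+D}\Big)\bigg].
\end{equation}
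Given $(\cF,U)$ we have $y\sim\normal(0,1+D)$. The bracket therefore has conditional mean $\psi((1+D)/v)\le C(D-T)^2$, conditional second moment at most $C(D-T)^2$, and an exponential tail.

Let $E=\{u:\|u\|\le2b,\ |\|u\|^2-T|\le1/4\}$. For $u,u'\in E$ set $z=\|u\|^2-T$, $z'=\|u'\|^2-T$ and $R=\ip u{u'}$. The average over $a$ of $\phi_1(y-\ip au)\phi_1(y-\ip a{u'})$ is the density at $(y,y)$ of a centered Gaussian pair with variances $v+z$, $v+z'$ and covariance $R$. Dividing by $\phi_v(y)$ and integrating gives
\[
K(u,u')=\frac v{\sqrt{(v-R)^2-zz'}}.
\]
Since $v-R\ge3/4$ and $|zz'|\le1/16$, we have $|K-1-R/v|\le C(R^2+|zz'|)$. Moreover,
\[
\iint R^2\,\dd\mu\,\dd\mu=\|\Xi\|_F^2,\qquad
\iint|zz'|\,\dd\mu\,\dd\mu\le\var(D\mid\cF),\qquad
\mu(E^c)\le16\var(D\mid\cF),
\]
and $\|\int_Eu'\mu(\dd u')\|\le2b\,\mu(E^c)$ because $\mu$ is centered. Hence $\E\kappa\le C\eps$.

For the second observation, take $Q=\normal(0,sI_n)$ and $E=\{\|u\|\le2b\}$. Then $\cR'=-\log\Lambda$ and $K=e^{sR}=1+sR+O(R^2)$, so again $\E\kappa\le C\eps$.

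In both cases $|\log\Lambda|$ has an exponential tail. The lower tail satisfies $\mathbb{P}[\Lambda<e^{-x}]\le e^{-x}$. For the upper tail, use $\Lambda\le\sqrt v\,e^{y^2/(2v)}$ in the first case and $\E\Lambda\le e^{8b^2}$ in the second. Thus the event $|\log\Lambda|>C\log(2+1/\eps)$ contributes at most $C\eps$ to the first two absolute moments. Together with Proposition~\ref{prop:kernel}, this gives
\[
\E\big[\one_{E^c}(U)|\log\Lambda|\big]+\E\log^2\Lambda\le C\eps\log^2(2+1/\eps).
\]
The conditional mean on $\{U\in E\}$ is covered by the first bound of Proposition~\ref{prop:kernel}.
\end{proof}

The kernel calculation is a variant of \cite[Lemma~7]{reeves:cclt}. The bound in \cite[Theorem~10]{reeves:cclt} does not require boundedness, but it is of order $\eps^{1/4}$ and concerns the mean. We need a nearly linear rate because the errors will be summed over all measurements.

\section{Comparison Bounds}\label{sec:comparison}

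Throughout this section $m\ge2$, and we write
\[
s_*=\frac1{1+4b^2},\qquad h=m^{-1/3},\qquad \ell=\log m,\qquad \delta_m=Cm^{1/3}\ell^5.
\]

\begin{theorem}\label{thm:main}
Suppose that $\|X\|\le b$. Let $s_0\in[s_*,1]$, and let $S$ be uniform on $[s_0,s_0+h]$ and independent of $V$. Then every nondecreasing $1$-Lipschitz function $g$ satisfies
\begin{equation}\label{eq:main}
\E g\Big(\inf_{s>0}V(s)\Big)-\delta_m\le\E g(\imath_m)\le\E g(V(S))+\delta_m,
\end{equation}
where the constant in $\delta_m$ depends only on $b$.
\end{theorem}

The infimum is integrable because $e^{-\jmath(\lambda)}$ is a nonnegative martingale with mean one. Until the last step of the proof we also assume that
\begin{equation}\label{eq:norm}
\var(\|X\|^2)\le b'/m.
\end{equation}
The constants $c,C>0$ may depend on $(b,b')$ and may change from line to line.

\subsection{Interpolating between the two channels}

Let $a_j$ be the $j$-th row of $A$. Let $\cF_{k,\lambda}$ be generated by $(a_j,Y_j)_{j\le k}$ and $(Z_t)_{t\le\lambda}$. The information density between $X$ and these observations is
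\begin{equation}\label{eq:ikl}
\imath(k,\lambda)=-\log\int\exp\Big(\ip u{B_\lambda}-\frac\lambda2\|u\|^2\Big)\pi_k(\dd u),
\end{equation}
where $\pi_k$ is the image of $P_X$ under $x\mapsto u=x-X$, weighted by $\prod_{j\le k}\exp(W_j\ip{a_j}u-\frac12\ip{a_j}u^2)$. At the point $(k,\lambda)$, define
\[
U=X-\E[X\mid\cF_{k,\lambda}],\qquad D=\|U\|^2,\qquad \Xi=\E[UU^T\mid\cF_{k,\lambda}],\qquad M(k,\lambda)=\E D,
\]
and
\[
\eps(k,\lambda)=\E\|\Xi\|_F^2+\E\var(D\mid\cF_{k,\lambda})+\frac1{1+\lambda}.
\]
We use the standard identities \cite{gsv,payaro}
\begin{equation}\label{eq:immse}
\partial_\lambda\E\imath(k,\lambda)=\tfrac12M(k,\lambda),\qquad \partial_\lambda M(k,\lambda)=-\E\|\Xi\|_F^2.
\end{equation}
The next two results are proved in Appendix~\ref{app:white}. The first says that $\eps$ is small on average. The second says that $\imath(k,\cdot)$ is nearly concave with slope $D/2$.

\begin{lemma}\label{lem:budget}
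For every $k$, we have $\int_0^{3m}\eps(k,\lambda)\,\dd\lambda\le C\ell^2$.
\end{lemma}

\begin{lemma}\label{lem:slope}
Let $\lambda\ge s_*$. There is a random variable $\zeta$ with $\E\zeta^2\le C\eps(k,\lambda)$ such that, for each $t>-\lambda$,
\[
\imath(k,\lambda+t)-\imath(k,\lambda)\le\frac t2D+|t\zeta|+\frac{2b^2t^2}\lambda+\xi_t.
\]
Here $D$ is evaluated at $(k,\lambda)$, and $\E e^{x\xi_t}\le e^{Cx^2|t|}$ for all real $x$.
\end{lemma}

Let $\omega$ be uniform on $[0,1]$ and independent of everything else, and consider the random grid
\[
\cS=(h\omega+h\mathbb{Z})\cap[s_*,2].
\]
Fix $\lambda_0\in[0,m]$. Positive values of $\lambda_0$ are needed only for Theorem~\ref{thm:mmse}. Define
\[
V_k(s)=\imath\big(k,\lambda_0+(m-k)s\big)+(m-k)\psi(s),
\]
which we also regard as a vector indexed by $\cS$. Note that $V_m(s)=\imath(m,\lambda_0)$ for all $s$. If $\lambda_0=0$, then $V_0=V$ and $V_m=\imath_m$.

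For the step from $k$ to $k+1$, put $d=m-k-1$ and
\[
V_k^\circ(s)=\imath(k,\lambda_0+ds)+d\,\psi(s).
\]
Let $U_s$ and $D_s$ be evaluated at $(k,\lambda_0+ds)$, and define
\begin{align}
\eta_k(s)&=D_s+1-\frac1s,\notag\\
\Gamma_k(s,s')&=\frac{\big(\ip{U_s}{U_{s'}}-D_s\wedge D_{s'}\big)^2+(D_s\wedge D_{s'})\,|D_s-D_{s'}|}{2(1+D_s)(1+D_{s'})},\label{eq:Gamma}
\end{align}
where $\wedge$ denotes the minimum. Both quantities are bounded by $C$. We have $\Gamma_k\ge0$, $\Gamma_k(s,s)=0$, and
\begin{equation}\label{eq:quad}
c\,\eta_k(s)^2\le\psi\big(s(1+D_s)\big)\le C\eta_k(s)^2.
\end{equation}
Averaging over $\omega$ and applying Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:epsbar}
\bar\eps_k:=\E\sum_{s\in\cS}\eps(k,\lambda_0+ds)=\frac1h\int_{s_*}^2\eps(k,\lambda_0+ds)\,\dd s\le\frac{C\ell^2m^{1/3}}{m-k}.
\end{equation}
For $d=0$ the inequality holds because $\eps$ is bounded.

\subsection{Replacing one measurement}

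Let $0<\theta\le1$. A real or complex $C^3$ function $\Phi$ on $\reals^\cS$, which may depend on $\omega$, is called \emph{$\theta$-smooth} if, for $j=1,2,3$, the absolute values of its partial derivatives of order $j$ sum to at most $C\theta^{j-1}$ at every point.

\begin{prop}\label{prop:swap}
If $\Phi$ is $\theta$-smooth and $0\le k<m$, then
\begin{align*}
\E\Phi(V_{k+1})-\E\Phi(V_k)
&=\E\bigg[-\sum_s\partial_s\Phi\;\psi\big(s(1+D_s)\big)+\frac12\sum_{s,s'}\partial_s\partial_{s'}\Phi\;\Big(\Gamma_k(s,s')+O\big(|\eta_k(s)|+|\eta_k(s')|\big)\Big)\bigg]\\
&\quad+O\big(\ell^2\bar\eps_k+\theta^2\ell^3\big),
\end{align*}
where the sums are over $\cS$ and the derivatives are evaluated at $V_k^\circ$.
\end{prop}
\begin{proof}
Let $\cG$ be generated by $\omega$, $X$, $B$ and $(a_j,W_j)_{j\le k}$. If $B'$ is a new Brownian motion, the processes $B_{\lambda_0+(d+1)s}$ and $B_{\lambda_0+ds}+B'_s$, indexed by $s$, have the same law. The chain rule for information density therefore gives
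\[
V_{k+1}=V_k^\circ+\Delta,\qquad V_k\overset{\mathrm{law}}{=}V_k^\circ+\Delta'+\psi,
\]
conditionally on $\omega$. The entries $\Delta_s$ and $\Delta'_s$ are given by \eqref{eq:row} and \eqref{eq:white} with $U=U_s$ and $\cF=\cF_{k,\lambda_0+ds}$. All entries use the same $(a_{k+1},W_{k+1})$ and the same $B'$, which are independent of $\cG$. In particular, the conditional law of each remainder given $\cG$ is its conditional law given $(\omega,\cF,U_s)$.

Expand $\Phi$ to second order around $V_k^\circ$ in both cases and condition on $\cG$. The entries of the increments have uniform exponential tails, so the third-order terms contribute $O(\theta^2\ell^3)$.

We next remove the remainders. Their first-order contribution is at most $C\sum_s|\E[\cR_s\mid\cG]|$. With $\sigma^2=\sum_s\E[\cR_s^2\mid\cG]$, the Cauchy--Schwarz inequality bounds their second-order contribution by $C\theta(\sigma+\sigma^2)\le C(\theta^2+\sigma^2)$. Since $\eps(k,\lambda)\ge1/(1+3m)$ in the relevant range, Proposition~\ref{prop:step} shows that the expected total is $O(\ell^2\bar\eps_k+\theta^2)$. The same applies to $\cR'$.

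Without the remainders, the conditional means of the two increments are $\frac12\log(1+D_s)$ and $\frac s2D_s+\psi(s)$. The second exceeds the first by $\psi(s(1+D_s))$. This gives the first sum. It also shows that the products of the means at $s$ and $s'$ differ by $O(|\eta_k(s)|+|\eta_k(s')|)$.

With $R=\ip{U_s}{U_{s'}}$, the conditional covariances of the two increments are
\[
\frac{R^2+2R+D_sD_{s'}}{2(1+D_s)(1+D_{s'})}\qquad\text{and}\qquad(s\wedge s')R,
\]
where we used $\cov(N_1^2,N_2^2)=2\cov(N_1,N_2)^2$ for a centered Gaussian pair. Since $s=1/(1+D_s)+O(|\eta_k(s)|)$,
\[
s\wedge s'=\frac{1+D_s\wedge D_{s'}}{(1+D_s)(1+D_{s'})}+O\big(|\eta_k(s)|+|\eta_k(s')|\big).
\]
Subtracting the covariances and completing the square gives \eqref{eq:Gamma}.
\end{proof}

\subsection{Behavior near the minimum}

The quantity $\eta_k(s)$ need not be small at any fixed $s$. The next result shows that it is small at the random points where the potential is nearly minimal.

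\begin{prop}\label{prop:match}
Let $\theta=m^{-1/3}$, let $\gamma$ be a deterministic $L$-Lipschitz function, and let $(p_s)$ be the probability vector on $\cS$ proportional to $\exp(-\theta[V_k^\circ(s)+\gamma(s)])$. Then
\[
\E\sum_sp_s\,\eta_k(s)^2\le\frac{C\ell^2m^{1/3}}{m-k}+\frac{CL^2}{(m-k)^2}.
\]
\end{prop}
\begin{proof}
Since $\eta_k$ is bounded, we may assume $d\ge1$. Let $x_s\ge0$ be the excess of $V_k^\circ(s)+\gamma(s)$ over its minimum on $\cS$. We have $p_s\le e^{-\theta x_s}$. Splitting the sum at $x_s=(2+\log|\cS|)/\theta$ gives
\begin{equation}\label{eq:excess}
\sum_sp_sx_s^2\le C\ell^2/\theta^2.
\end{equation}

Let $\rho=h\lceil\sqrt{m/d}\,\rceil$, so that $m^{1/3}/d\le\rho^2\le4m^{1/3}/d$. Suppose that $s$ and $s\pm\rho$ belong to $\cS$, for one choice of sign. Apply Lemma~\ref{lem:slope} with $\lambda=\lambda_0+ds\ge ds_*$ and $t=\pm d\rho$. Since $D_s+2\psi'(s)=\eta_k(s)$ and $\psi''\le C$ on $[s_*,2]$,
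\[
-x_s-L\rho\le V_k^\circ(s\pm\rho)-V_k^\circ(s)\le\pm\frac{d\rho}2\eta_k(s)+d\rho|\zeta_s|+Cd\rho^2+\xi.
\]
Here $\xi$ is the largest absolute value of the at most $2|\cS|$ sub-Gaussian variables supplied by the lemma, or zero if there are none. Thus $\E\xi^2\le Cd\rho\ell$. Rearranging yields
\begin{equation}\label{eq:eta}
\mp\eta_k(s)\le2|\zeta_s|+C\rho+\frac{2L}d+\frac{2(x_s+\xi)}{d\rho}.
\end{equation}

This inequality also holds when the neighbor is missing. If $s+\rho>2$, then $-\eta_k(s)\le1/s-1\le C\rho$. If $s-\rho<s_*$, then $D_s\le4b^2$ gives $\eta_k(s)\le1/s_*-1/s\le C\rho$. Hence \eqref{eq:eta} bounds $|\eta_k(s)|$ on all of $\cS$. Squaring and using \eqref{eq:excess},
\[
\E\sum_sp_s\eta_k(s)^2\le C\Big(\bar\eps_k+\rho^2+\frac{L^2}{d^2}+\frac{\ell^2}{\theta^2d^2\rho^2}+\frac\ell{d\rho}\Big).
\]
The claim follows from \eqref{eq:epsbar}, the bounds on $\rho^2$, and $\rho\ge h$.
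\end{proof}

\subsection{Proof of the bounds}

\begin{prop}\label{prop:compare}
Assume $\|X\|\le b$ and \eqref{eq:norm}. Let $g$ be nondecreasing and $1$-Lipschitz, let $\gamma$ be deterministic and $L$-Lipschitz, and let $S,S_1,\dots,S_J$ be points of $\cS$ that depend only on $\omega$. For $0\le k<k'\le m$,
\begin{align}
\E g\big(\min_\cS(V_{k'}+\gamma)\big)&\ge\E g\big(\min_\cS(V_k+\gamma)\big)-\delta_m-\frac{CL^2}{m-k'+1},\label{eq:A}\\
\E g(V_{k'}(S))&\le\E g(V_k(S))+\delta_m,\label{eq:B}\\
\E g(\imath(m,\lambda_0))&\le\E g\big(\min_jV_k(S_j)\big)+\delta_m+C\log(2J)\sqrt{m-k},\label{eq:C}\\
c\sum_{i=k}^{k'-1}\E\eta_i(S)^2&\le\E V_k(S)-\E V_{k'}(S)+\delta_m.\label{eq:D}
\end{align}
\end{prop}
\begin{proof}
Let $g_\theta$ be the convolution of $g$ with the logistic density of scale $1/\theta$. The standard logistic density $q$ satisfies $|q'|\le q$ and $|q''|\le q$. Therefore
\[
|g_\theta-g|\le2/\theta,\qquad0\le g_\theta'\le1,\qquad|g_\theta''|\le\theta g_\theta',\qquad|g_\theta'''|\le\theta^2.
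\]
For a nonempty set $\mathcal T\subseteq\cS$, define
\[
\Phi(v)=g_\theta\Big(-\frac1\theta\log\sum_{s\in\mathcal T}e^{-\theta(v_s+\gamma(s))}\Big).
\]
This function is $\theta$-smooth, and it is within $(2+\log|\mathcal T|)/\theta$ of $g(\min_{\mathcal T}(v+\gamma))$. If $p_s$ denotes the normalized terms of the sum, then
\[
\partial_s\Phi=g_\theta'\,p_s,\qquad
\partial_s\partial_{s'}\Phi=(g_\theta''+\theta g_\theta')\,p_sp_{s'}-\theta g_\theta'\,p_s\one_{s=s'}.
\]
The off-diagonal second derivatives are nonnegative. Since $\Gamma_k$ is nonnegative and vanishes on the diagonal,
\begin{equation}\label{eq:sign}
0\le\sum_{s,s'}\partial_s\partial_{s'}\Phi\;\Gamma_k(s,s')\le C\theta\,\one_{|\mathcal T|>1}.
\end{equation}
Also $\sum_{s'}|\partial_s\partial_{s'}\Phi|\le3\theta\,\partial_s\Phi$. By \eqref{eq:quad}, the terms $O(|\eta_k|)$ in Proposition~\ref{prop:swap} therefore have total absolute value at most
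\begin{equation}\label{eq:amgm}
C\theta\sum_s\partial_s\Phi\,|\eta_k(s)|\le\sum_s\partial_s\Phi\;\psi\big(s(1+D_s)\big)+C\theta^2.
\end{equation}

We now sum Proposition~\ref{prop:swap} over the steps, using $\ell^2\sum_k\bar\eps_k\le\delta_m$.

For \eqref{eq:A}, take $\mathcal T=\cS$ and $\theta=m^{-1/3}$. By \eqref{eq:quad}, \eqref{eq:sign} and \eqref{eq:amgm}, the increment of $\E\Phi$ at step $i$ is at least
\[
-C\,\E\sum_sp_s\eta_i(s)^2-C(\ell^2\bar\eps_i+\theta^2\ell^3),
\]
and Proposition~\ref{prop:match} bounds the first term.

For the upper bounds take $\gamma=0$. By \eqref{eq:sign} and \eqref{eq:amgm}, the increment at step $i$ is at most $C(\theta\one_{|\mathcal T|>1}+\ell^2\bar\eps_i+\theta^2\ell^3)$. The choice $\mathcal T=\{S\}$, $\theta=m^{-1/3}$ gives \eqref{eq:B}. The choice $\mathcal T=\{S_1,\dots,S_J\}$, $\theta=(m-k)^{-1/2}$ gives \eqref{eq:C}.

Finally, \eqref{eq:D} follows from \eqref{eq:quad} with $\Phi(v)=v_S$ and $\theta=m^{-1/3}$.
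\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First assume \eqref{eq:norm}. The unique point $S$ of $\cS$ in $[s_0,s_0+h)$ is uniform on that interval. Thus \eqref{eq:main} follows from \eqref{eq:A} and \eqref{eq:B} with $\lambda_0=0$, $\gamma=0$, $k=0$ and $k'=m$.

In general, let $N=\lfloor\sqrt m\,\|X\|^2\rfloor$, whose entropy satisfies $H(N)\le C\ell$. Each conditional law of $X$ given $N$ satisfies \eqref{eq:norm} with $b'=1$. Hence \eqref{eq:main} holds when all information densities are conditioned on $N$. For any observation $O$, the unconditional information density exceeds the conditional one by $\log[P(N\mid O)/P(N)]$. This difference has mean absolute value at most $2H(N)$, which handles $\imath_m$ and $V(S)$. It is also at most $-\log P(N)$ simultaneously for all $O$, which handles the infimum.
\end{proof}

\subsection{Some consequences of the bounds}

The Wasserstein distance $\dW(T,T')$ is the supremum of $\E\chi(T)-\E\chi(T')$ over $1$-Lipschitz functions $\chi$. Every such function can be written as
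\begin{equation}\label{eq:chi}
\chi(x)=2g(x)-x,\qquad\text{with $g$ nondecreasing and $1$-Lipschitz.}
\end{equation}
Theorem~\ref{thm:main} therefore implies
\begin{equation}\label{eq:W}
\dW\big(\imath_m,V(S)\big)\le\E\Big[V(S)-\inf_{s>0}V(s)\Big]+3\delta_m.
\end{equation}
Whenever the first term is $o(\sqrt m)$, the two channels have the same fluctuations on the scale $\sqrt m$.

The results also apply to the relative entropy that motivated \cite{reeves:two}. By \cite[Eq.~(6)]{reeves:cclt}, the expected relative entropy between $P_{Y|A}$ and $\normal(0,(1+\E\|X\|^2)I_m)$ equals $\frac m2\log(1+\E\|X\|^2)-\E\imath_m$.

\section{Limit Laws for I.I.D.\ Signals}\label{sec:limits}

Let $X=n^{-1/2}(X_1,\dots,X_n)$, where the $X_i$ are i.i.d.\ with a fixed nonconstant law on $[-b,b]$. Suppose that
\begin{equation}\label{eq:window}
m=\alpha n+w\sqrt n+o(\sqrt n)
\end{equation}
for fixed $\alpha>0$ and $w\in\reals$. Condition \eqref{eq:norm} then holds. In this section, constants may depend on all fixed parameters.

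Let $\jmath_1(t)$ be the process \eqref{eq:j} for the scalar $X_1$, and let $\mmse(t)$ be the MMSE of this scalar channel. The replica-symmetric potential and its derivative are
\[
F(s)=\E\jmath_1(\alpha s)+\alpha\psi(s),\qquad F'(s)=\frac\alpha2\Big(\mmse(\alpha s)+1-\frac1s\Big).
\]
Let $F_*$ be the minimum of $F$ on $(0,\infty)$. The global minimizers lie in $(s_*,1]$, and there are finitely many of them (Appendix~\ref{app:scalar}). Denote them by $s_1<\dots<s_J$ and set
\[
t_j=\alpha s_j,\qquad M_j=\mmse(t_j)=\frac1{s_j}-1.
\]
The case $J\ge2$ is a first-order phase transition. Define a symmetric matrix $\Sigma$ by
\begin{equation}\label{eq:Sigma}
\Sigma_{ij}=\cov\big(\jmath_1(t_i),\jmath_1(t_j)\big)+\frac12(t_j-t_i)M_j,\qquad i\le j.
\end{equation}

\subsection{Fluctuations of the information density}

\begin{theorem}\label{thm:limit}
For bounded i.i.d.\ signals as above, $\Sigma$ is positive semidefinite. If $G\sim\normal(0,\Sigma)$ and \eqref{eq:window} holds, then
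\[
\frac{\imath_m-nF_*}{\sqrt n}\longrightarrow\min_{1\le j\le J}\Big\{G_j+\frac w2\log(1+M_j)\Big\}
\]
in Wasserstein distance. In particular, if $J=1$ and $m=\lfloor\alpha n\rfloor$, the limit is $\normal(0,\var\jmath_1(t_1))$. If in addition $F''(s_1)>0$, the distance to this limit is $O(n^{-1/6}\log^5n)$.
\end{theorem}
\begin{proof}
We prove a slightly more general statement. Fix $\nu\ge0$, take $\lambda_0=\nu\sqrt n$, and let $\mu_j=\frac w2\log(1+M_j)+\frac\nu2M_j$. We show that
\begin{equation}\label{eq:general}
\frac{\imath(m,\lambda_0)-nF_*}{\sqrt n}\longrightarrow\min_j\{G_j+\mu_j\}\qquad\text{in Wasserstein distance.}
\end{equation}

\emph{Step 1: The initial potential.} By Brownian scaling, $V_0(s)-m\psi(s)$ is a sum of $n$ independent copies of the process $\jmath_1((\lambda_0+ms)/n)$. From \eqref{eq:j},
\[
|\jmath_1(t)-\jmath_1(t')|\le2b|B_t-B_{t'}|+2b^2|t-t'|.
\]
Let $\widetilde V=V_0-nF$. Since $|\mmse'|\le b^4$, the function $\E\widetilde V$ and its derivative are $O(\sqrt n)$ on $[s_*,2]$. The fourth moment bound for independent sums then gives
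\[
\|\widetilde V(s)\|_{L^4}\le C\sqrt n,\qquad\|\widetilde V(s)-\widetilde V(s')\|_{L^4}\le C\sqrt{n|s-s'|}.
\]
By Kolmogorov's chaining inequality, with $s$ restricted to $[s_*,2]$,
\begin{equation}\label{eq:chain}
\Omega_j(\rho):=\sup_{|s-s_j|\le\rho}|\widetilde V(s)-\widetilde V(s_j)|\qquad\text{satisfies}\qquad\E\,\Omega_j(\rho)^4\le C(n\rho)^2.
\end{equation}
Let $S_j$ be the point of $\cS$ in $[s_j,s_j+h)$. Since $F'(s_j)=0$,
\begin{equation}\label{eq:Sj}
\|V_0(S_j)-V_0(s_j)\|_{L^4}\le C\big(nh^2+\sqrt{nh}\big)=O(n^{1/3}).
\end{equation}
The identity $\frac12s_jM_j+\psi(s_j)=\frac12\log(1+M_j)$ shows that $\E\widetilde V(s_j)/\sqrt n\to\mu_j$. By the central limit theorem, the vector $((V_0(S_j)-nF_*)/\sqrt n)_j$ converges in law to a Gaussian vector with means $\mu_j$ and covariances $\cov(\jmath_1(t_i),\jmath_1(t_j))$. It is also bounded in $L^4$.

\emph{Step 2: Separating the minimizers.} Let $\mathcal I_j$ be the set of points of $[s_*,2]$ that are at least as close to $s_j$ as to any other minimizer, and let
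\[
\gamma_j(s)=n^{3/5}\operatorname{dist}(s,\mathcal I_j).
\]
Then $\min_j\gamma_j\equiv0$, and $\gamma_j(S_j)=0$ for large $n$. The continuous function $F-F_*+\operatorname{dist}(\cdot,\mathcal I_j)$ vanishes only at $s_j$. Thus, for fixed $\rho>0$, we have $n(F-F_*)+\gamma_j\ge c_\rho n^{3/5}$ when $|s-s_j|>\rho$. It follows that
\[
V_0(s_j)-\min_\cS(V_0+\gamma_j)\le\Omega_j(\rho)+\big(\Omega_j(2)-c_\rho n^{3/5}\big)_+.
\]
Use \eqref{eq:chain} and \eqref{eq:Sj}, and let $n\to\infty$ and then $\rho\to0$. This gives $\E[V_0(S_j)-\min_\cS(V_0+\gamma_j)]=o(\sqrt n)$.

Now let $k=m-\lceil n^{9/10}\rceil$. Apply \eqref{eq:A} and \eqref{eq:B} between stages $0$ and $k$. The last term of \eqref{eq:A} is $O(n^{3/10})$. Up to errors $o(\sqrt n)$, we obtain
\[
\E V_0(S_j)\le\E\min_\cS(V_0+\gamma_j)\le\E\min_\cS(V_k+\gamma_j)\le\E V_k(S_j)\le\E V_0(S_j).
\]
All of these expectations therefore agree up to $o(\sqrt n)$. This has three consequences:
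\begin{align}
\sum_{i<k}\E\eta_i(S_j)^2&=o(\sqrt n),\label{eq:c1}\\
\dW\big(V_k(S_j),V_0(S_j)\big)&=o(\sqrt n),\label{eq:c2}\\
\E\Big|\min_jV_k(S_j)-\min_\cS V_k\Big|&=o(\sqrt n).\label{eq:c3}
\end{align}
The first follows from \eqref{eq:D}, and the second from \eqref{eq:B} and \eqref{eq:chi}. For the third, note that each $V_k(S_j)-\min_\cS(V_k+\gamma_j)$ is nonnegative with mean $o(\sqrt n)$, and that $\min_j\min_\cS(V_k+\gamma_j)=\min_\cS V_k$.

Between stages $k$ and $m$, apply \eqref{eq:C}, and apply \eqref{eq:A} with $\gamma=0$. Since $\sqrt{m-k}=o(\sqrt n)$, these bounds together with \eqref{eq:c3} and \eqref{eq:chi} give
\begin{equation}\label{eq:end}
\dW\Big(\imath(m,\lambda_0),\,\min_jV_k(S_j)\Big)=o(\sqrt n).
\end{equation}

\emph{Step 3: The joint law.} Consider a step $i<k$ and indices $j<j'$. For large $n$ we have $S_j<S_{j'}$. Given $\omega$, the vector $U_{S_j}-U_{S_{j'}}$ is a function of the observations at $S_{j'}$, and its norm is at most $2b$. Hence
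\[
\E\big(\ip{U_{S_j}}{U_{S_{j'}}}-D_{S_{j'}}\big)^2\le4b^2\,\E\|\Xi\|_F\le4b^2\sqrt{\bar\eps_i},
\]
where $\Xi$ is evaluated at $S_{j'}$. By \eqref{eq:epsbar}, this tends to zero uniformly in $i<k$. By \eqref{eq:c1}, $D_{S_j}\to M_j$ in $L^2$ on average over $i<k$. Substituting in \eqref{eq:Gamma} shows that
\begin{equation}\label{eq:Gstar}
\frac1n\sum_{i<k}\E\big|\Gamma_i(S_j,S_{j'})-\Gamma^*_{jj'}\big|\to0,\qquad
\Gamma^*_{jj'}=\frac{M_{j'}(M_j-M_{j'})}{2(1+M_j)(1+M_{j'})}=\frac12(s_{j'}-s_j)M_{j'}.
\end{equation}
Extend $\Gamma^*$ to a symmetric matrix with zero diagonal.

Fix $\vartheta\in\reals^J$. The function
\[
\Phi(v)=\sqrt n\,\exp\Big(\frac{\sqrt{-1}}{\sqrt n}\sum_j\vartheta_j(v_{S_j}-nF_*)\Big)
\]
is $\theta$-smooth with $\theta=n^{-1/2}$. Put $\varphi_i=\E\Phi(V_i)/\sqrt n$. We apply Proposition~\ref{prop:swap}, using \eqref{eq:quad}, \eqref{eq:epsbar}, \eqref{eq:c1} and \eqref{eq:Gstar}, as well as $\theta|\eta_i|\le\theta^2+\eta_i^2$ and $|\E\Phi(V_i^\circ)-\E\Phi(V_i)|\le C$. The result is
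\[
\varphi_{i+1}=\Big(1-\frac{\vartheta^T\Gamma^*\vartheta}{2n}\Big)\varphi_i+r_i,\qquad\sum_{i<k}|r_i|\to0.
\]
Since $k/n\to\alpha$, Step 1 now gives
\[
\varphi_k\to e^{-\alpha\vartheta^T\Gamma^*\vartheta/2}\lim_n\varphi_0=\exp\Big(\sqrt{-1}\,\vartheta^T\mu-\frac12\vartheta^T\Sigma\vartheta\Big).
\]
The limit has modulus at most one for every $\vartheta$, so $\Sigma$ is positive semidefinite. Thus $((V_k(S_j)-nF_*)/\sqrt n)_j$ converges in law to $G+\mu$. Its entries are uniformly integrable by \eqref{eq:c2} and Step 1. Its minimum therefore converges in Wasserstein distance, and \eqref{eq:end} proves \eqref{eq:general}.

\emph{Step 4: The rate.} Let $\nu=0$, $m=\lfloor\alpha n\rfloor$, $J=1$ and $F''(s_1)>0$. Then $F(s)-F_*\ge c(s-s_1)^2$ on $[s_*,2]$. Set $\rho_i=2^in^{-1/3}$. Using \eqref{eq:chain} and $\E(\Omega-x)_+\le\E\Omega^4/x^3$,
\[
\E\Big[V_0(s_1)-\min_\cS V_0\Big]\le\E\Omega_1(\rho_0)+\sum_{i\ge1}\E\big(\Omega_1(\rho_i)-cn\rho_{i-1}^2\big)_+
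\le Cn^{1/3}+\sum_{i\ge1}\frac C{n\rho_i^4}=O(n^{1/3}).
\]
As in \eqref{eq:W}, the bounds \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:Sj} give $\dW(\imath_m,V_0(s_1))=O(\delta_m)$. The variable $V_0(s_1)-nF_*$ is within $O(1)$ in $L^2$ of a sum of $n$ centered independent copies of $\jmath_1(t_1)$. By Esseen's $L^1$ bound for i.i.d.\ sums with three moments \cite{esseen}, that sum is within Wasserstein distance $O(1)$ of $\normal(0,n\var\jmath_1(t_1))$. Dividing by $\sqrt n$ completes the proof.
\end{proof}

\subsection{The critical window of the MMSE}

The second term of \eqref{eq:Sigma} makes the competing minimizers more correlated than they are in the scalar channel. Appendix~\ref{app:scalar} shows that their differences are nevertheless nondegenerate.

\begin{lemma}\label{lem:positive}
For all $i<j$,
\[
\var(G_j-G_i)=\var\big(\jmath_1(t_j)-\jmath_1(t_i)\big)-(t_j-t_i)M_j>0.
\]
\end{lemma}

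\begin{theorem}\label{thm:mmse}
For bounded i.i.d.\ signals as above, and under \eqref{eq:window},
\[
\E\big\|X-\E[X\mid Y,A]\big\|^2\longrightarrow\E M_{j^*},
\]
where $j^*$ is the almost surely unique index that minimizes $G_j+\frac w2\log(1+M_j)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:positive}, the minimum in \eqref{eq:general} is almost surely attained at a unique index $j(w,\nu)$, for every $(w,\nu)$. Hence $\bar M(w,\nu)=\E M_{j(w,\nu)}$ is continuous, and it equals $2\partial_\nu\E\min_j\{G_j+\mu_j\}$.

By \eqref{eq:immse}, the expectation of the left-hand side of \eqref{eq:general} is concave in $\nu$ with derivative $\frac12M(m,\nu\sqrt n)$. When concave functions converge to a differentiable limit, their derivatives converge at interior points. Therefore
\begin{equation}\label{eq:Mnu}
M(m,\nu\sqrt n)\to\bar M(w,\nu),\qquad\nu>0.
\end{equation}

It remains to remove the side information. At a point $(k,\lambda)$, let $y=\ip{a_{k+1}}U+W_{k+1}$. This variable is $\cF_{k+1,\lambda}$-measurable, so we may estimate $U$ by a multiple of $\Xi a_{k+1}y$. Given $\cF_{k,\lambda}$, the inner product of this vector with $U$ has mean $\|\Xi\|_F^2$. Its squared norm has conditional mean
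\[
(1+\tr\Xi)\|\Xi\|_F^2+2\tr\Xi^3\le(1+3b^2)\|\Xi\|_F^2.
\]
Using the multiple $1/(1+3b^2)$ and \eqref{eq:immse} gives
\[
-\partial_\lambda M(k,\lambda)\le(1+3b^2)\big[M(k,\lambda)-M(k+1,\lambda)\big].
\]
Integrate over $[0,\lambda]$ and sum over $m-d\le k<m$, where $1\le d\le m$. Since $M$ is bounded and nonincreasing in both arguments,
\[
M(m,\lambda)\le M(m,0)\le M(m-d,\lambda)+C\lambda/d.
\]
Take $\lambda=\nu\sqrt n$ and $d=\lceil\sqrt{\nu n}\,\rceil$. By \eqref{eq:Mnu}, every limit point of $M(m,0)$ lies between $\bar M(w,\nu)$ and $\bar M(w-\sqrt\nu,\nu)+C\sqrt\nu$. Letting $\nu\to0$ proves the result.
\end{proof}

\subsection{Example with two minimizers}

Suppose that $J=2$, and let $\sigma^2=\var(G_2-G_1)$ be the positive number given by Lemma~\ref{lem:positive}. Theorem~\ref{thm:mmse} becomes
\[
\E\big\|X-\E[X\mid Y,A]\big\|^2\longrightarrow M_2+(M_1-M_2)\;\mathbb{P}\bigg[\normal(0,1)>\frac w{2\sigma}\log\frac{1+M_1}{1+M_2}\bigg].
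\]
Thus the MMSE decreases continuously from $M_1$ to $M_2$ as $w$ runs over the real line. At $m=\lfloor\alpha n\rfloor$ it converges to the midpoint of the jump. At the same point, Theorem~\ref{thm:limit} gives
\[
I(X;Y\mid A)=nF_*-\sigma\sqrt{\frac n{2\pi}}+o(\sqrt n).
\]
The replica formula therefore has an error of exact order $\sqrt n$ at such a transition, whereas the error is $o(\sqrt n)$ when the minimizer is unique.

\section{Conclusion}

A kernel computed from two copies of the input controls the information density of one Gaussian measurement, conditionally on the signal. Applying this estimate near the minimum of a random potential gives a comparison with the white noise channel that is accurate below the central limit scale. For bounded i.i.d.\ signals, the method determines the fluctuations around the replica formula and the shape of its first-order phase transitions. We have not treated unbounded signals or non-Gaussian matrices, and we have not obtained a rate of convergence inside the critical window.

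\appendices

\section{Properties of the White Noise Channel}\label{app:white}

The index $k$ is fixed in this appendix and is omitted from $\cF$ and $M$.

\subsection{Proof of Lemma~\ref{lem:budget}}

By \eqref{eq:immse}, the integral of $\E\|\Xi\|_F^2$ is at most $b^2$. The integral of $1/(1+\lambda)$ is $O(\ell)$. With $\hat X_\lambda=\E[X\mid\cF_\lambda]$, the remaining term satisfies
\[
\E\var(D\mid\cF_\lambda)\le2\var(\|X\|^2)+8\,\E\var\big(\ip{\hat X_\lambda}X\mid\cF_\lambda\big).
\]
The first part has a bounded integral by \eqref{eq:norm}, so we consider the second.

Let $z$ be a bounded $\cF_{\lambda-t}$-measurable vector with $t>0$. Estimating $\ip zX$ by $\ip z{Z_\lambda-Z_{\lambda-t}}/t$ shows that
\begin{equation}\label{eq:old}
\E\var(\ip zX\mid\cF_\lambda)\le\E\|z\|^2/t.
\end{equation}
If $z$ is only $\cF_\lambda$-measurable, the left-hand side is at most $b^2\E\|z\|^2$. For $\lambda\ge1$, let $q=\lfloor\log_2\lambda\rfloor$ and decompose
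\[
\hat X_\lambda=\hat X_{\lambda-2^q}+\sum_{j=0}^{q-1}\big(\hat X_{\lambda-2^j}-\hat X_{\lambda-2^{j+1}}\big)+\big(\hat X_\lambda-\hat X_{\lambda-1}\big).
\]
The mean squared norm of an increment of $\hat X$ is the corresponding decrease in $M$. The Cauchy--Schwarz inequality and \eqref{eq:old} give
\[
\E\var\big(\ip{\hat X_\lambda}X\mid\cF_\lambda\big)\le(q+2)\bigg[\frac{2b^2}\lambda+\sum_{j=0}^{q-1}\frac{M(\lambda-2^{j+1})-M(\lambda-2^j)}{2^j}+b^2\big(M(\lambda-1)-M(\lambda)\big)\bigg].
\]
Since $M$ is nonincreasing with values in $[0,b^2]$, each difference quotient has integral at most $b^2$ over the range where it appears. On $[1,3m]$ we have $q+2\le C\ell$, so the integral of the right-hand side is $O(\ell^2)$. The interval $[0,1]$ contributes $O(1)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:slope}}

Condition on $X$ and $(a_j,W_j)_{j\le k}$, and define
\[
\mathcal H(\tau,z)=-\log\int\exp\Big(\tau\ip uz-\frac{\tau^2}2\|u\|^2\Big)\pi_k(\dd u).
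\]
Since $\|u\|\le2b$, this function is $2b\tau$-Lipschitz in $z$ and satisfies $\partial_\tau^2\mathcal H\le4b^2$. Set $\tau=\sqrt\lambda$ and $\tau'=\sqrt{\lambda+t}$, and let $N=B_\lambda/\tau$ and $N'=B_{\lambda+t}/\tau'$. By \eqref{eq:ikl},
\[
\imath(k,\lambda)=\mathcal H(\tau,N),\qquad\imath(k,\lambda+t)=\mathcal H(\tau',N').
\]

Differentiation gives
\[
\partial_\tau\mathcal H(\tau,N)=\tau(D+\tr\Xi)+\ip UN=\tau(D+\zeta),\qquad\zeta=\tau^{-1}\ip UN+\tr\Xi.
\]
As a function of $N$, the vector $U$ has Jacobian $-\tau\Xi$, so $\tau\zeta=\ip UN-\operatorname{div}U$. Stein's second-order identity \cite{stein}, obtained by integrating by parts twice, gives
\[
\lambda\,\E\zeta^2=\E\|U\|^2+\E\tr\big[(\nabla U)^2\big]=\E D+\lambda\,\E\|\Xi\|_F^2.
\]
Hence $\E\zeta^2\le C\eps(k,\lambda)$ for $\lambda\ge s_*$. Moreover,
\[
\mathcal H(\tau',N)-\mathcal H(\tau,N)\le\tau(\tau'-\tau)(D+\zeta)+2b^2(\tau'-\tau)^2\le\frac t2D+|t\zeta|+\frac{2b^2t^2}\lambda,
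\]
where we used $\tau(\tau'-\tau)\le t/2$ and $\tau|\tau'-\tau|\le|t|$.

It remains to bound $\xi_t=\mathcal H(\tau',N')-\mathcal H(\tau',N)$, for which we use the rotation argument of Maurey and Pisier \cite{pisier}. The standard Gaussian vectors $N$ and $N'$ have correlation $\cos\beta$, where $\beta\in[0,\pi/2]$ and $\sin^2\beta=|t|/\max\{\lambda,\lambda+t\}$. We can thus write $N'=N_\beta$, where $N_r=N\cos r+N^\perp\sin r$ and $N^\perp$ is an independent standard Gaussian vector. Then
\[
\xi_t=\int_0^\beta\ip{\nabla_z\mathcal H(\tau',N_r)}{\partial_rN_r}\,\dd r.
\]
For each $r$, the vector $\partial_rN_r$ is standard Gaussian and independent of $N_r$. Jensen's inequality gives $\E e^{x\xi_t}\le\exp(2b^2x^2\beta^2\tau'^2)$. Finally, $\beta\le\frac\pi2\sin\beta$ implies $\beta^2\tau'^2\le\pi^2|t|/4$. \hfill$\square$

\section{Details for the Scalar Channel}\label{app:scalar}

\subsection{Finiteness of the set of minimizers}

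In the scalar channel,
\[
\E\jmath_1(t)=\frac t2\E X_1^2-\E\log\int e^{xZ_t-tx^2/2}P_{X_1}(\dd x),\qquad Z_t\mid X_1\sim\normal(tX_1,t).
\]
Fix a real value $z$ of $Z_t$ and let $t$ be complex with $\operatorname{Re}t>0$ and $|\operatorname{Im}t|<1/b^2$. The integrand has argument in $[-1/2,1/2]$. The logarithm of the integral is therefore analytic in $t$ and is $O(1+|z|+|t|)$. The density of $Z_t$ is also analytic in $t$, with locally uniform Gaussian decay in $z$. It follows that $F$ is real analytic on $(0,\infty)$. It is not constant, and its critical points lie in $[1/(1+b^2),1]$, so there are finitely many of them.

\subsection{Proof of Lemma~\ref{lem:positive}}

The equality follows from \eqref{eq:Sigma}. Let $\Delta=\jmath_1(t_j)-\jmath_1(t_i)$ and $x=1-t_i/t_j$. Let $U_t$ and $\Xi_t$ be the error and the posterior variance of the scalar channel. As functions of $B_t$, the variables $\jmath_1(t)$ and $U_t$ have derivatives $U_t$ and $-\Xi_t$. Also $\E[U_tU_{t_j}]=M_j$ for $t\le t_j$.

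With $r(t)=t/t_j$, consider
\[
T_1=U_{t_i}B_{t_i}+t_i\Xi_{t_i},\qquad T_2=\int_{t_i}^{t_j}r(t)\,U_t\,\dd B_t.
\]
Both variables are centered. They are orthogonal because $T_1$ is a function of $(X_1,B_{t_i})$. Consequently,
\begin{equation}\label{eq:proj}
\var\Delta\ge\frac{(\E[\Delta T_1])^2}{\E T_1^2}+2\E[\Delta T_2]-\E T_2^2.
\end{equation}

Gaussian integration by parts gives
\[
\E[\Delta T_1]=t_i(M_j-M_i)=-\alpha x,\qquad\E T_1^2=t_iM_i-t_i^2\mmse'(t_i).
\]
Here $t_iM_i=\alpha-t_i<\alpha$, and $F''(s_i)\ge0$ implies $-t_i^2\mmse'(t_i)\le\alpha$. The first term of \eqref{eq:proj} is therefore strictly larger than $\alpha x^2/2$.

For $T_2$, Gaussian integration by parts and the It\^o isometry give
\[
\E[\Delta T_2]=M_j\int_{t_i}^{t_j}r\,\dd t,\qquad
\E T_2^2=\int_{t_i}^{t_j}r^2\mmse(t)\,\dd t\le\int_{t_i}^{t_j}r^2\Big(\frac\alpha t-1\Big)\dd t.
\]
To see the inequality, note that $\mmse(t)+1-\alpha/t$ is the derivative of $2(F(t/\alpha)-F_*)$. This function is nonnegative and vanishes at both endpoints, while $r^2$ is increasing, so integration by parts gives the required sign.

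Using $M_j=\alpha/t_j-1\le\alpha/t_j$, we obtain
\begin{align*}
2\E[\Delta T_2]-\E T_2^2-(t_j-t_i)M_j
&\ge-\int_{t_i}^{t_j}\Big[(1-r)^2M_j+\frac\alpha{t_j}r(1-r)\Big]\dd t\\
&\ge-\frac\alpha{t_j}\int_{t_i}^{t_j}(1-r)\,\dd t=-\frac{\alpha x^2}2.
\end{align*}
Combining this with \eqref{eq:proj} shows that $\var\Delta>(t_j-t_i)M_j$. \hfill$\square$

\end{document}
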